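# The Limit of Efficient Guarantees for Matrix Completion From a Given Set of Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The *matrix completion problem* asks to reconstruct a matrix from its entries in a set $S$. When $S$ is not random, one would like to examine $S$ and decide whether it suffices. Lee and Shraibman attach to every $S$ an efficiently computable number $\Lambda(S)$. Their theorem shows that $\gamma_2$ minimization recovers bounded matrices of rank $r$ with mean squared error at most $4r\Lambda(S)$.

We show that, in the worst case, no efficient method gives a substantially better guarantee. Assume that NP has no randomized subexponential-time algorithms. Then already for $\Lambda(S)\le r^{-1+o(1)}$, no polynomial-time test distinguishes sets that force constant error at rank $r$ from sets that determine almost all entries of *every* real matrix of rank $r^{\log r}$. The same threshold holds for completion: on sets of the second kind, no polynomial-time algorithm does appreciably better than returning the zero matrix.

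## 1 Introduction

In matrix completion we see the entries of an $n\times n$ matrix $Y$ on a set $S$ and try to predict the others. Most guarantees assume that $S$ is random [2, 3], or that we may choose it to be an expander [4]. Lee and Shraibman [1] asked what can be guaranteed when $S$ is simply given, and which properties of $S$ are responsible for generalization.

Write $\|Z\|_{\rm av}^2=n^{-2}\sum_{ij}Z_{ij}^2$. Let $P$ be the uniform distribution on the entries, and set
$$\Lambda(S)=\min\{\gamma_2^*(P-Q):Q\text{ is supported on }S\}.$$
This is the value of a semidefinite program. For uniform $P$ their result reads as follows.

**Theorem 1 ([1])** *If $X$ has least $\gamma_2$ norm among the matrices that agree with $Y$ on $S$, then $\|X-Y\|_{\rm av}^2\le4\Lambda(S)\gamma_2(Y)^2$.*

A matrix of rank $r$ with entries in $[-1,1]$ has $\gamma_2(Y)^2\le r$. So for $r\ll1/\Lambda(S)$ we can efficiently certify that $S$ suffices, and efficiently complete $Y$. Can a better test recognize the other sets that suffice? Can a better algorithm use them?

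There are reasons to hope so. Local uniqueness of completion for *generic* matrices has an efficient randomized test [5]. For dense sets, Chatterjee [6] characterized stable recovery and showed that a convex program achieves it whenever it is possible. He asked what happens for exact observations and for sparse sets.

We answer both questions negatively, even for a strong notion of sufficiency that involves $S$ alone.

**Definition 2** *A set $S$ is $k$-determining if every real matrix $Z$ satisfies*
$$\|Z\|_{\rm av}^2\le\mathrm{rk}(Z)\Big(3\cdot2^{-k}\gamma_2(Z)^2+8\max_{(i,j)\in S}Z_{ij}^2\Big).\tag{1}$$

Thus bounded low-rank matrices that are close on $S$ are close on average. Moreover, for large $k$, *any* two real matrices of rank at most $2^{k/5}$ that agree on $S$ agree on all but a $2^{-k/5}$ fraction of the entries (Lemma 10).

We assume throughout that $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{BPTIME}(2^{N^\delta})$. The next two theorems hold for every sufficiently large power of two $k$, every power of two $\rho\ge1$ and every integer $h\ge1$, with a number $\kappa=k^{O(\log k)}$ independent of $\rho$ and $h$. These parameters are fixed as $n$ grows. Call $Y$ a *target* if its entries lie in $\{0,\pm1\}$ and
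$$\mathrm{rk}(Y)\le\kappa\rho h,\qquad\gamma_2(Y)^2\le\kappa\rho,\qquad\|Y\|_{\rm av}^2\ge1/(2h).$$

**Theorem 3** *No randomized polynomial-time algorithm, given $S$ with $\Lambda(S)\le1/(\rho h)$, distinguishes the following cases.*

1. *$S$ is $k$-determining.*
2. *Two targets $Y,Y'$ agree on $S$ and satisfy $\|Y-Y'\|_{\rm av}^2\ge(1-1/k)/h$.*

**Theorem 4** *No randomized polynomial-time algorithm, given a $k$-determining set $S$ with $\Lambda(S)\le1/(\rho h)$ and the entries of a target $Y$ on $S$, outputs a matrix $X$ with*
$$\|X-Y\|_{\rm av}^2\le(1-2/\sqrt k)\,\|Y\|_{\rm av}^2.$$

These theorems have three consequences.

1. **The threshold $r\approx1/\Lambda$ is optimal, both for certification and for completion.** Take $h=1$, $k\approx\log^3\rho$ and $r=\kappa\rho$. Then $\Lambda(S)\le r^{-1+o(1)}$ and $2^{k/5}\ge r^{\log r}$. This gives the statements in the abstract.
2. **The dependence on $\Lambda$ and $\gamma_2(Y)$ in Theorem 1 is optimal up to a factor $O(\kappa)$.** That theorem gives error $4\kappa/h$ on our instances, and efficient methods cannot go below order $1/h$. Exhaustive search has error at most $4\cdot2^{-k/5}$ as long as $\kappa\rho h\le2^{k/5}$.
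3. **The largest rank for which a given set suffices is very hard to approximate.** With $\rho=h=1$, failure at rank $k^{O(\log k)}$ cannot be distinguished from sufficiency at rank $2^{k/5}$.

Optimality here is in the worst case over sets with a given bound on $\Lambda$. Particular sets can admit better guarantees. We do not know whether the rank of the targets can be kept fixed as $k$ grows.

The closest lower bounds are those of Peeters [7], Hardt, Meka, Raghavendra and Weitz [8], and Chawin and Haviv [9]. They concern fitting given values by a matrix of low rank. In Theorem 3 there are no values to fit. In Theorem 4 the output may have any rank, and the set is promised to suffice for all low-rank matrices at once.

Our main tool is a system of constraints that looks like a random system with a planted solution. It is modeled on Khot's quasi-random PCP [10], which uses the same complexity assumption. Other borrowed ideas are credited where they appear.

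## 2 Preliminaries

The norm $\gamma_2(Z)$ is the least value of $\max_{ij}\|u_i\|\|v_j\|$ over factorizations $Z_{ij}=\langle u_i,v_j\rangle$. The vectors can be taken in dimension $\mathrm{rk}(Z)$. We use the standard inequalities (see [11])
$$\gamma_2(Z)^2\le\mathrm{rk}(Z)\max_{ij}Z_{ij}^2,\qquad\gamma_2(A\otimes B)\le\gamma_2(A)\gamma_2(B),\qquad\gamma_2^*(A)\le n\|A\|,$$
where $\|A\|$ is the spectral norm. The all-ones matrix is $J$. Distances between distributions are in total variation.

A *system* is a set of quadratic equations over $\mathbb F_2$ in $N$ unknowns. By our assumption, the Valiant–Vazirani theorem [12] and the parsimonious reduction from SAT, there is a $\delta\in(0,1)$ such that neither of the following can be done in randomized time $2^{N^\delta}$:

- finding the solution of a system that has exactly one solution;
- distinguishing systems with one solution from systems with two.

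For the second task, add one trivial satisfying assignment to the formula before reducing. We fix this $\delta$.

Let $\mathbb F$ be a field of characteristic two and size $q$, and let $\psi(\lambda)=(-1)^{\mathrm{Tr}\,\lambda}$. We need three known facts.

**Fact 5 (Forster decomposition [13])** *Given finitely many nonzero vectors in $\mathbb R^R$, some subspace of dimension $R'\ge1$ contains at least an $R'/R$ fraction of them and has the following property. After an invertible linear map of the subspace and normalization to unit length, those vectors have second moment matrix at least $I/(2R')$.*

**Fact 6** *Let $A\subset A'$ be a uniformly random nested pair of subspaces of $\mathbb F^m$, of dimensions $a<a'$, containing a fixed subspace. If $|f|\le1$, then*
$$\mathbb E\,\big|\mathbb E[f(A)\mid A']-\mathbb Ef\big|\le q^{-(a'-a)/2}.$$
*The same holds with $A$ and $A'$ exchanged.*

For $a'=a+1$, the walk $A\to A'\to A$ has second eigenvalue at most $1/q$, by the spectrum of the Grassmann graph [14, §9.3]. The general case follows by composition.

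**Fact 7 (Low-degree test [15])** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. Let $q\ge c_0D^3$ and $\epsilon\le\epsilon_0$. If $g:\mathbb F^m\to\mathbb F^{m'}$ has degree at most $D$ on all but an $\epsilon$ fraction of the lines $\{p+\lambda p'\}$, then $g$ differs from a polynomial map of degree at most $D$ on at most a $4\epsilon$ fraction of the points.*

The cited result is for $m'=1$, with $2\epsilon$. Apply it to every linear combination of the components of $g$. For small $\epsilon_0$, the resulting polynomials depend linearly on the combination, by the Schwartz–Zippel lemma. Averaging over combinations gives the version above.

We also use that a nonzero polynomial map of degree at most $D$ vanishes on a uniform subspace $H\supset B$ with probability at most $(D/q)^{\dim H-\dim B}$.

## 3 The reduction

Let $k=2^t$ and $q=2k$, and put $d=\lceil12(t+1)/\delta\rceil$ and $D=3d$. For large $k$ we have $q\ge\max(c_0D^3,4D)$. Identify $[k]$ with one half of $\mathbb F$, and call the other half $\Theta$.

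Let $C\subset\mathbb F^k$ consist of the evaluations on $[k]$ of the univariate polynomials of degree at most $D$. Define
$$\mathcal Y=\Big\{c+\Big(\frac{\lambda}{j-\theta}\Big)_{j\in[k]}:c\in C,\ \lambda\in\mathbb F,\ \theta\in\Theta\Big\},\qquad\mathcal Z=\mathcal Y-\mathcal Y.$$
Then $|\mathcal Y|\le q^{D+3}$. Distinct elements of $\mathcal Z$ agree in at most $\ell=D+4$ coordinates, since their difference is a rational function whose numerator has degree at most $\ell$.

The following theorem is proved in Sections 5 and 6. Expectations over a list are uniform.

**Theorem 8** *Fix $\eta>0$. Given a system with $N$ large, a randomized algorithm constructs in time $2^{O(N^{\delta/2})}$ a set $V$, an action $\pi\mapsto\pi+\lambda$ of the additive group of $\mathbb F$ on $V$, and a list $\mathcal E$ of tuples $e\in V^k$. Each solution $x$ defines a map $\mathrm{val}_x:V\to\mathbb F$ with $\mathrm{val}_x(\pi+\lambda)=\mathrm{val}_x(\pi)+\lambda$, such that:*

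1. *$\mathrm{val}_x(e)=(\mathrm{val}_x(e_j))_j$ lies in $\mathcal Y$ for every $e\in\mathcal E$.*
2. *For distinct solutions $x,x'$, the value $\mathrm{val}_x(e_1)-\mathrm{val}_{x'}(e_1)$ is within $\eta$ of uniform.*

*If $x$ is the only solution, then with probability at least $0.99$ the following also hold.*

3. *For all $f_j:V\to[-1,1]$ and $y\in\mathcal Y$,*
$$\Big|\mathbb E_e\Big[\mathbf 1_{\mathrm{val}_x(e)=y}\prod_jf_j(e_j)\Big]-\Pr[\mathrm{val}_x(e)=y]\prod_j\bar f_j(y_j)\Big|\le\eta,$$
*where $\bar f(\lambda)$ is the mean of $f$ on $\mathrm{val}_x^{-1}(\lambda)$.*
4. *Given $f:V\to[-1,1]$ with $\mathbb E_e f(e_1)\psi(\lambda\,\mathrm{val}_x(e_1))\ge1/q$ for some $\lambda\ne0$, one can find $x$ in time $2^{O(N^{\delta/2})}$.*

We turn this into a set of observations. Let $\Omega$ be a set of size $2^\ell$. A *card* is a pair $(a,\alpha)\in\Omega\times\{\pm1\}^\Omega$, and two cards determine the sign
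$$G\big((a,\alpha),(b,\beta)\big)=\alpha_b\beta_a.$$
A *table* $A$ assigns a card $A_z$ to each $z\in\mathcal Z$. Rows and columns are both indexed by pairs $(e,A)$, with $e\in\mathcal E$ and $A$ a table. A solution $x$ defines the sign matrix
$$Y_x\big((e,A),(e',B)\big)=G(A_z,B_z),\qquad z=\mathrm{val}_x(e)-\mathrm{val}_x(e').$$
Since $G$ has rank at most $4^\ell$, the rank of $Y_x$ is at most $|\mathcal Y|^24^\ell$. We set $\kappa=2|\mathcal Y|^24^\ell=k^{O(\log k)}$.

Put the entry $((e,A),(e',B))$ in $S_0$ if there are $j\in[k]$ and $\lambda\in\mathbb F$ such that

- $e_j=e'_j+\lambda$, and
- $G(A_z,B_z)$ has the same value for all $z\in\mathcal Z$ with $z_j=\lambda$.

That common value is then the entry of $Y_x$, for every solution $x$. So we can compute $S_0$ and the observed values without solving the system.

**Theorem 9** *If $\eta$ is small enough in terms of $k$, and items 1 and 3 of Theorem 8 hold, then $S_0$ is $k$-determining.*

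We prove this in Section 4.

### 3.1 Controlling $\Lambda$

Let $H$ be a $\rho\times\rho$ Hadamard matrix, and put
$$W=I_h\otimes\tfrac12(H\otimes J+J\otimes H).$$
The entries of $W$ lie in $\{0,\pm1\}$, and at least a $1/(2h)$ fraction of them are nonzero. Also $\mathrm{rk}(W)\le2\rho h$ and $\gamma_2(W)\le\sqrt\rho$. Hence $W\otimes Y_x$ is a target.

The final set $S$ has one block for each entry of $W$. We observe the whole block where $W$ is zero, and the set $S_0$ in every other block. If $S_0$ is $k$-determining, then so is $S$, by averaging (1) over the blocks.

The matrix $Q=n^{-2}(J-I_h\otimes H\otimes H)\otimes J$ vanishes on every block where $W$ is nonzero, so it is supported on $S$. The blocks have side $n/(h\rho^2)$. Therefore
$$\Lambda(S)\le n\|P-Q\|=\frac1n\cdot\rho\cdot\frac n{h\rho^2}=\frac1{\rho h}.$$

### 3.2 Proofs of the main theorems

Take $\eta\le1/q$ small enough for Theorem 9. Since $n=2^{O(N^{\delta/2})}$, time polynomial in $n$ is less than $2^{N^\delta}$ for large $N$.

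**Proof of Theorem 3** If the system has one solution, $S$ is $k$-determining with probability at least $0.99$.

If it has two solutions $x,x'$, then $W\otimes Y_x$ and $W\otimes Y_{x'}$ agree on $S$. By item 2 of Theorem 8, the two solutions give the same $z$ for at most a $1/q+\eta\le1/k$ fraction of the pairs $(e,e')$. For uniform tables, the signs $G(A_z,B_z)$ are uniform and independent across $z$. Thus $\|Y_x-Y_{x'}\|_{\rm av}^2\ge2(1-1/k)$, and $S$ falls in the second case.

A test for the two cases would therefore distinguish one solution from two. ■

**Proof of Theorem 4** Let $x$ be the only solution, and suppose that the algorithm succeeds on $W\otimes Y_x$. Some block of its output, after a change of sign if necessary and clipping to $[-1,1]$, is a matrix $X$ with $\|X-Y_x\|_{\rm av}^2\le1-2/\sqrt k$. The entrywise product of $X$ and $Y_x$ then has mean at least $1/\sqrt k$. Put
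$$\hat X(e,e',z)=\mathbb E_{A,B}\,X\big((e,A),(e',B)\big)\,G(A_z,B_z).$$
Bessel's inequality gives $\sum_z\hat X(e,e',z)^2\le1$. By Cauchy–Schwarz, some $e'$ satisfies
$$\mathbb E_e\,\hat X\big(e,e',\mathrm{val}_x(e)-\mathrm{val}_x(e')\big)^2\ge1/k=2/q.$$
With $\lambda_0=\mathrm{val}_x(e'_1)$, define
$$f_\lambda(\pi)=\mathbb E_e\Big[\sum_z\hat X(e,e',z)^2\,\psi(\lambda(z_1+\lambda_0))\ \Big|\ e_1=\pi\Big]\in[-1,1],$$
and set $f_\lambda(\pi)=0$ if $\pi$ never occurs as $e_1$.

The average over $\lambda\in\mathbb F$ of $\mathbb E_ef_\lambda(e_1)\psi(\lambda\,\mathrm{val}_x(e_1))$ is at least $2/q$, and $\lambda=0$ contributes at most $1/q$ to it. So item 4 of Theorem 8 applies to some $f_\lambda$. Trying every block and every $e',\lambda_0,\lambda$ finds $x$. ■

## 4 Generalization bounds

We show that typical entries lie on the diagonal of a $2^k\times2^k$ submatrix whose other entries are all close to observed ones. Recording which cells of a net occur at a vertex is a device used by Chawin and Haviv [9] for line digraphs.

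**Proof of Theorem 9** Scale $Z$ so that $\gamma_2(Z)=1$. Let $R=\mathrm{rk}(Z)$ and $\epsilon=\max_{S_0}|Z_{ij}|$. We may assume $R\le2^k$, as otherwise (1) is trivial.

Factor $Z$ through the unit ball of $\mathbb R^{2^k}$. Partition this ball into cells of diameter at most $2^{-k}$, with the number of cells depending only on $k$. Each row of $Z$ now lies in a cell, and rows in the same cell differ by at most $2^{-k}$ in every entry.

Fix $y,y'\in\mathcal Y$, each taken by $\mathrm{val}_x(e)$ with probability at least $\sqrt\eta$, and let $z^*=y-y'$. For $\omega\in\{0,1\}^k$, write $\bar\omega$ for its complement.

*Choosing tables.* We construct random tables $A^\omega,B^\omega$ with two properties:

(a) If $\omega_j=\omega'_j$, then $G(A^\omega_z,B^{\omega'}_z)$ is the same for all $z$ with $z_j=z^*_j$.

(b) Each pair $(A^\omega,B^{\bar\omega})$ is uniformly distributed.

At $z^*$, use one uniform pair of cards for all $\omega$, and let $g^*$ be its sign. For each other $z$, independently, let $I=\{j:z_j=z_j^*\}$, so that $|I|\le\ell$. Choose independent uniform injections $\iota,\iota':\{0,1\}^I\to\Omega$. Choose vectors $\alpha^u,\beta^u\in\{\pm1\}^\Omega$, for $u\in\{0,1\}^I$, uniformly subject to
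$$\alpha^u_{\iota'(u')}\,\beta^{u'}_{\iota(u)}=g^*\quad\text{whenever $u$ and $u'$ agree in some coordinate.}$$
For $u=\omega|_I$, set $A^\omega_z=(\iota(u),\alpha^u)$ and $B^\omega_z=(\iota'(u),\beta^u)$. This gives (a). The constraints involve disjoint pairs of signs, and none links $\alpha^u$ with $\beta^{\bar u}$. This gives (b).

*Choosing tuples.* Fix the tables. The *$j$-type* of $\pi\in V$ is the set
$$\{(\omega_j,\ \text{cell of row }(e,A^\omega)):\ \omega\in\{0,1\}^k,\ e\in\mathcal E,\ e_j=\pi\}.$$
The number of types is bounded in terms of $k$. Let $\mu_j$ be the distribution of the $j$-type of a uniform element of $\mathrm{val}_x^{-1}(y_j)$.

By item 3, conditioned on $\mathrm{val}_x(e)=y$, the vector of $j$-types of the $e_j$ is within $O_k(\sqrt\eta)$ of $\prod_j\mu_j$. The same holds for the $j$-types of the $e'_j+z_j^*$, conditioned on $\mathrm{val}_x(e')=y'$.

Draw types $T_j^0,T_j^1$ from $\mu_j$, all independently. For each $\omega$, independently choose:

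- $e^\omega$, uniform among the tuples with value $y$ and types $(T_j^{\omega_j})_j$;
- $e'^\omega$, uniform among the tuples with value $y'$ that have these types after the shift by $z^*$.

All these tuples exist except with probability $O_k(\sqrt\eta)$. Since $\omega$ and $\bar\omega$ use independent types, $(e^\omega,e'^{\bar\omega})$ is within $O_k(\sqrt\eta)$ of an independent uniform pair with values $y,y'$.

*A nearly diagonal submatrix.* Let
$$M_{\omega,\omega'}=Z\big((e^\omega,A^\omega),(e'^{\bar\omega'},B^{\bar\omega'})\big).$$
If $\omega\ne\omega'$, choose $j$ with $\omega_j=\bar\omega'_j$. Then $\pi=e_j'^{\bar\omega'}+z^*_j$ has the same $j$-type as $e_j^\omega$. Hence some row $(e,A^{\omega''})$ with $e_j=\pi$ and $\omega''_j=\omega_j$ lies in the same cell as $(e^\omega,A^\omega)$. By (a), the entry of that row in our column belongs to $S_0$. So $|M_{\omega,\omega'}|\le\epsilon':=\epsilon+2^{-k}$.

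Fewer than $2R$ diagonal entries of $M$ exceed $2\sqrt R\,\epsilon'$ in absolute value. Otherwise $2R$ of them would define a principal submatrix of rank at most $R$, within Frobenius distance $2R\epsilon'$ of its diagonal part. By the Eckart–Young theorem, that diagonal part is farther than $2R\epsilon'$ from every matrix of rank at most $R$.

The diagonal of $M$ therefore has mean square at most $2R2^{-k}+4R\epsilon'^2$. Up to error $O_k(\sqrt\eta)$, each diagonal position is uniform among the entries with values $y,y'$. Averaging over $y,y'$, and charging at most $2|\mathcal Y|\sqrt\eta$ for the rare values, gives
$$\|Z\|_{\rm av}^2\le2R2^{-k}+8R4^{-k}+8R\epsilon^2+O_k(\sqrt\eta).$$
This implies (1) for small $\eta$. ■

**Lemma 10** *Let $S$ be $k$-determining, with $k\ge34$. Two real matrices of rank at most $2^{k/5}$ that agree on $S$ differ on at most a $2^{-k/5}$ fraction of the entries.*

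**Proof** Let their difference $Z_{ij}=\langle u_i,v_j\rangle$ have rank $R$, and let an $\epsilon>0$ fraction of its entries be nonzero. At least an $\epsilon/2$ fraction of the rows have at least $\epsilon n/2$ nonzero entries. Apply Fact 5 to the vectors $u_i\in\mathbb R^R$ of these rows.

Transform and normalize the selected $u_i$, and replace all other $u_i$ by zero. Project each $v_j$ onto the subspace, apply the inverse transpose of the map, and normalize the result if it is nonzero. At least $\epsilon n/2$ of the $v_j$ remain nonzero.

The resulting matrix $Z'$ vanishes on $S$, has rank at most $R$, and has $\gamma_2(Z')\le1$. Thus
$$\frac\epsilon2\cdot\frac{R'}R\cdot\frac\epsilon2\cdot\frac1{2R'}\le\|Z'\|_{\rm av}^2\le3R2^{-k}.$$
Since $R\le2\cdot2^{k/5}$, we get $\epsilon\le5R2^{-k/2}\le2^{-k/5}$. ■

## 5 Constructing the tuples

### 5.1 A code with one sparse word

We first encode the system by a space of bilinear forms in which only solutions give low rank. Such rank gaps appear in Khot and Saket [16] and in Guruswami, Ren and Tang [17], whose reduction has size $N^{O(\log K)}$ for gap $K$. We need an exponent independent of $K$, and we need uniqueness.

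We use recurrences for power sums, as in Peterson's decoding of BCH codes [18]. We also recall power sums being used in OpenAI's 2026 hardness proof for the closest vector problem, although no result from that work is needed.

Let $L$ be the power of two with $N<L\le2N$, put $\Delta=L+1$, and let $\mathbb K=\mathbb F_2(\vartheta)$ have degree $L^2$. Encode $x\in\mathbb F_2^N$ as $z_x=\sum_{i=1}^Nx_i\vartheta^i$. Then
$$z_x^\Delta=\sum_{i,j}x_ix_j\vartheta^{i+Lj},$$
and these exponents are distinct and less than $L^2$.

Let $\mathcal F$ be the $\mathbb F_2$-space of functions $z\mapsto\sum_{i=0}^\Delta\mathrm{Tr}(\lambda_iz^i)$ on $\mathbb K$. It has dimension $O(N^3)$, and contains the constants and all coordinates of $z$ and $z^\Delta$. So we can list functions in $\mathcal F$, called *checks*, whose common zeros are exactly the encodings of solutions.

Let $\mathcal F^u$ be the span of the products of $u$ elements of $\mathcal F$. Let $\mathcal W_u$ be the space of linear functionals on $\mathcal F^u$ that vanish on every product of a check with an element of $\mathcal F^{u-1}$. For fixed $u$, these spaces are computable in polynomial time by writing functions as sparse polynomials modulo $z^{|\mathbb K|}-z$. If $x$ is a solution, evaluation at $z_x$ is an element $\mathrm{ev}_x\in\mathcal W_u$.

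**Lemma 11** *Let $x$ be the only solution, let $N$ be large, and put $K=\lfloor\frac12\log_2\Delta\rfloor$. If $\phi\in\mathcal W_2$ and the form $(f,g)\mapsto\phi(fg)$ on $\mathcal F$ has rank at most $K$, then $\phi=\phi(1)\,\mathrm{ev}_x$.*

**Proof** Extend scalars to $\mathbb K$. The space $\mathcal F$ becomes the span $\overline{\mathcal F}$ of the functions $z^{i2^a}$, with $i\le\Delta$ and $a\ge0$. The rank is unchanged, and $\phi(f^2g^2)=\phi(fg)^2$.

Let $E$ be the quotient of $\overline{\mathcal F}$ by the kernel of the form, and write $[f]$ for the class of $f$. Squaring induces a semilinear bijection $\Phi$ of $E$ with $\Phi^{L^2}=\mathrm{id}$.

Let $E_a$ be the span of the $[z^{i2^{a'}}]$ with $i\le\Delta$ and $a'\le a$. Since $E_{a+1}=E_0+\Phi(E_a)$, this chain is constant after its first repetition. As $\dim E\le K$, we have $E_K=E$. Thus monomials of degree at most $2^K\Delta$ span $E$.

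Let $p$ be the monic polynomial of least degree with $[p]=0$, so that $\deg p\le K$. We claim that
$$\phi(pz^u)=0\qquad(0\le u\le2^{K+1}\Delta).\tag{2}$$

Put $A=2^{K+2}$. For large $N$ we have $A(K+1)\le\Delta$. Consider the matrix $(\phi(z^{i+u}))$ with $0\le i\le AK$ and $0\le u\le A\Delta$. For each $i'<A$, the columns $u=i'+Aj$ have entries $\phi(z^{i+i'}\cdot z^{Aj})$, so they have rank at most $K$. The $AK+1$ rows are therefore dependent. That is, a nonzero polynomial $\tilde p$ of degree at most $AK$ satisfies $\phi(\tilde pz^u)=0$ for all $u\le A\Delta$.

It follows that $\phi(\tilde p\,pz^u)=0$ for $u\le A\Delta-K$. This is a linear recurrence of order at most $\Delta$ for the sequence $\phi(pz^u)$, which vanishes for $u\le\Delta$. So the sequence vanishes up to $A\Delta-K$, proving (2).

By (2), every polynomial in $\overline{\mathcal F}$ that is divisible by $p$ and has degree at most $2^K\Delta$ has class zero. Hence sending a remainder to its class maps $\mathbb K[z]/(p)$ onto $E$, and carries squaring to $\Phi$. This map is injective by the minimality of $p$.

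Since $\Phi^{L^2}=\mathrm{id}$, the polynomial $p$ divides $z^{|\mathbb K|}-z$. Its roots are therefore distinct and lie in $\mathbb K$, and $E$ is identified with the functions on these roots. Under this identification $[f]$ is the restriction of $f$ to the roots. This holds for $z^i$ with $i\le\Delta$, and follows for all of $\overline{\mathcal F}$ by squaring and linearity.

Every check has class zero, so the only possible root is $z_x$. Thus $[f]=f(z_x)[1]$ for all $f$, which proves the lemma. ■

**Lemma 12** *Under the same assumptions on $x$, $N$ and $K$, let $\phi\in\mathcal W_{t+1}\setminus\{0,\mathrm{ev}_x\}$. For independent uniform $f_1,\dots,f_t,g_1,\dots,g_\tau\in\mathcal F$,*
$$\Pr[\phi(f_1\cdots f_tg_i)=0\text{ for all }i]\le t2^{-K}+2^{-\tau}.$$

**Proof** Let $u\ge2$ and $\phi\in\mathcal W_u$, and suppose that the map $f\mapsto\phi(f\,\cdot)\in\mathcal W_{u-1}$ has rank at most $K$. For $g\in\mathcal F^{u-2}$, Lemma 11 applied to $\phi(g\,\cdot)$ gives $\phi(gff')=\phi(g)f(z_x)f'(z_x)$. Removing factors repeatedly shows that $\phi=\phi(1)\mathrm{ev}_x$.

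So if $\phi\notin\{0,\mathrm{ev}_x\}$, this map has rank greater than $K$, and $\phi(f\,\cdot)\notin\{0,\mathrm{ev}_x\}$ except with probability $2^{-K}$. Apply this $t$ times. A nonzero functional on $\mathcal F$ vanishes on all the $g_i$ with probability $2^{-\tau}$. ■

Let $\tau$ be a large constant, and identify $\Theta$ with $\{0,1\}^t$. Draw $\Gamma=N+\dim\mathcal F^{t+1}$ independent *samples* $(f_1,\dots,f_t,g_1,\dots,g_\tau)$. The *word* of $\phi\in\mathcal W_{t+1}$ lists its values on a basis of $\mathcal F^{t+1}$ containing $1$. It also lists, for every sample and every $\theta\in\Theta$, the *block*
$$\Big(\phi\big(g_i\textstyle\prod_{a=1}^t(f_a+\theta_a)\big)\Big)_{i\le\tau}.$$
The $\mathbb F$-span of these words is a code of length $O(N^{3(t+1)})$. It has two properties.

- **(C1)** For every solution $x$, the word of $\mathrm{ev}_x$ has at most one nonzero block in each sample.
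- **(C2)** If $x$ is the only solution, the following holds with probability at least $0.99$. For every codeword that is not a multiple of the word of $\mathrm{ev}_x$, and every $\theta$, block $\theta$ is zero in at most a $4/(\tau-1)$ fraction of the samples.

The first is immediate. For the second, expanding in a basis of $\mathbb F$ over $\mathbb F_2$ reduces the claim to binary words, of which there are at most $2^\Gamma$. By Lemma 12, for large $N$ a given block is zero with probability at most $2^{1-\tau}$. So a fixed word and $\theta$ violate (C2) with probability at most $2^\Gamma2^{-4\Gamma}$, and a union bound applies.

### 5.2 Polynomial encoding

Pad the code with zeros to length $l^d$, where $l=O(N^{\delta/4})$. Let $\Pi$ be an $l^d\times l^d$ parity-check matrix for it. We express the parity checks locally by the sum-check method [19].

Put $m=3dl$, and write a point of $\mathbb F^m$ as $(a,u,u')$ with $a,u,u'\in(\mathbb F^l)^d$. Let $\Pi(a,u')$ be the multilinear form with coefficients $\Pi$, where $a$ corresponds to the rows. For $i\in[l]^d$, let $p_i$ be the point with $a=u'=0$ and with $u$ the corresponding tuple of unit vectors.

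Let $\mathcal T$ be the space of polynomial maps $w=(w_0,E,M_1,\dots,M_d)$ on $\mathbb F^m$ of degree at most $D$, where $w_0$ and $E$ are scalars and each $M_i$ is an $l\times l$ matrix. Call $w$ *valid* if:

1. $E$ depends only on $u$ and is linear in each $u_i$.
2. $M_i$ depends only on $a,u_{<i},u'_{<i}$.
3. $w_0$ is the constant $E(p_{i_0})$, where coordinate $i_0$ holds $\phi(1)$.
4. $\operatorname{tr}M_1=0$, $\ u_i^TM_iu'_i=\operatorname{tr}M_{i+1}$ for $i<d$, and $u_d^TM_du'_d=\Pi(a,u')E$.

Given $E$, these conditions determine $M_d,\dots,M_1$ in turn. The equation $\operatorname{tr}M_1=0$ then says that $(E(p_i))_i$ is a codeword. So valid maps correspond linearly and bijectively to codewords. Let $w_x$ be the map corresponding to $\mathrm{ev}_x$.

Each condition is a set of identities that are linear in $w$, involve at most three evaluations of $w$, and have degree at most $2D$ in $O(m)$ parameters. An invalid $w$ therefore violates them at half or more of the parameter settings.

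We now define random functionals on $\mathcal T$, which we call the *noise*. Choose one of the $\Gamma$ samples, and $\tau$ parameter settings, uniformly. For each $\theta\in\Theta$, let $\xi_\theta$ be an independent uniform linear combination of

- the functionals $w\mapsto E(p_i)$, for $i$ in block $\theta$ of the chosen sample, and
- the functionals expressing all the identities at the chosen settings.

Put $\nu_j=\sum_\theta\xi_\theta/(j-\theta)$ for $j\in[k]$. By (C1),
$$(\nu_j(w_x))_j+C\subseteq\mathcal Y.\tag{3}$$
If (C2) holds, then for all $w_1,\dots,w_k\in\mathcal T$ that are not all multiples of $w_x$,
$$\Big|\mathbb E\,\psi\Big(\sum_j\nu_j(w_j)\Big)\Big|\le\frac4{\tau-1}+2^{-\tau}.\tag{4}$$
Indeed, the sum equals $\sum_\theta\xi_\theta(w'_\theta)$, where $w'_\theta=\sum_jw_j/(j-\theta)$. Cauchy matrices are invertible, so some $w'_\theta$ is not a multiple of $w_x$. The expectation is at most the probability that all the functionals making up $\xi_\theta$ vanish on $w'_\theta$. This is at most $2^{-\tau}$ if $w'_\theta$ is invalid, and at most $4/(\tau-1)$ otherwise.

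### 5.3 The tuples

For a subspace $H\subseteq\mathbb F^m$, let $\mathcal G_H$ be the space of linear functionals on $\mathcal T$ that depend only on the restriction to $H$. Working with such functionals was suggested by the low-rank matrices in Golowich's expanders [20]. Put $s=\tau^2$, and define
$$V=\{(H,v):\dim H=ks,\ v\in\mathcal G_H\},\qquad\mathrm{val}_x(H,v)=v(w_x).$$
The functional $v_0(w)=w_0(0)$ lies in every $\mathcal G_H$ and satisfies $v_0(w_x)=1$. We set $(H,v)+\lambda=(H,v+\lambda v_0)$.

For a subspace $B$ of bounded dimension, the distribution $\mathcal D_B$ on tuples $e_j=(H_j,v_j)$ is defined as follows.

1. Draw the noise. Take a subspace $U$, of a fixed dimension $O(\tau)$, that contains all the points at which the noise evaluates $w$.
2. Draw a uniform subspace $T\supset B+U$ of dimension $(k+1)s$.
3. Draw $H_1,\dots,H_k$ of dimension $ks$ between $B$ and $T$, uniformly subject to $H_\cap=\bigcap_jH_j$ having dimension $s$.
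4. Draw $v_j\in\mathcal G_{H_j}$ uniformly subject to $(v_j-\nu_j)_j\in C\otimes\mathcal G_T$.

Lemma 13 shows that the last step is possible. Let $\mathcal E$ list the outcomes of all the random choices for $B=0$. Each choice is uniform from a set whose size does not depend on the earlier choices, so a uniform element of $\mathcal E$ has distribution $\mathcal D_0$.

Both $V$ and $\mathcal E$ can be enumerated in time $2^{O(l^2)}=2^{O(N^{\delta/2})}$. Item 1 of Theorem 8 follows from (3).

## 6 Analyzing the tuples

In this section $o(1)$ tends to zero as $\tau\to\infty$, with $k$ and the dimensions of $B$ and $B_0$ fixed. It is uniform in these subspaces, in the bounded functions involved, and in systems that are large enough in terms of $\tau$.

**Lemma 13** *The distribution $\mathcal D_B$ has the following properties.*

*(a) Given steps 1–3, step 4 is possible and each $v_j$ is uniform in $\mathcal G_{H_j}$. Adding $(c_jg)_j$, for $c\in C$ and $g\in\mathcal G_{H_\cap}$, preserves the conditional distribution of $(v_j)_j$.*

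*(b) Given the noise, each of $H_1,\dots,H_k,H_\cap$ is within $o(1)$ of a uniform subspace of its dimension containing $B$. For functions $|a_j|\le1$,*
$$\mathbb E\prod_ja_j(H_j)=\prod_j\mathbb E_{H\supset B}\,a_j(H)+o(1).$$

*(c) If $B\supset B_0$ is uniform of a fixed dimension, the mixture of the $\mathcal D_B$ is within $o(1)$ of $\mathcal D_{B_0}$.*

**Proof** (a) Choose coordinates on $T$ in which the $H_j$ are the zero sets of $k$ disjoint groups of $s$ coordinates. A functional in $\mathcal G_T$ is specified by its value on each monomial in each component. It lies in $\mathcal G_{H_j}$ exactly when it vanishes on the monomials involving group $j$.

A monomial involves at most $D$ groups. So for each monomial and component, step 4 independently chooses an element of a coset of $C$ that vanishes in at most $D$ prescribed positions. Any $D+1$ coordinates of a codeword of $C$ can be set freely, which gives existence and uniformity. The invariance is immediate.

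(b) Given $T$, independent subspaces $H_j$ satisfy the condition in step 3 with probability $1-o(1)$. We may therefore treat them as independent.

Let $H$ be one of the listed subspaces, and put $U'=B+U$. Given $T$, it is uniform between $B$ and $T$, so $H\cap U'=B$ except with probability $q^{O(\tau)-s}$. The same is true of a uniform $H\supset B$ in $\mathbb F^m$. Conditioned on this event, the two distributions coincide by symmetry.

On this event, $H+U'$ is uniform between $U'$ and $T$, and $H$ is independent of $T$ given $H+U'$. Fact 6, applied to $H+U'\subset T$, shows that $\mathbb E[a_j(H_j)\mid T]$ is within $o(1)$ of its mean in $L_1$. The product formula follows.

(c) With probability $1-o(1)$ we have $B\cap(B_0+U)=B_0$. This is also true if we first choose $T\supset B_0+U$ and then choose $B$ between $B_0$ and $T$. Conditioned on this event, the two orders give the same distribution of $(B,T)$. In the second order, the $H_j$ are distributed as in $\mathcal D_{B_0}$ by symmetry. ■

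Item 2 of Theorem 8 follows for large $\tau$, because $w_x-w_{x'}$ is nonzero on $H_1$ with probability $1-o(1)$. From now on $x$ is the only solution, (C2) holds, and $\mathrm{val}=\mathrm{val}_x$.

**Lemma 14** *For $w_j\in\mathcal T$ and $|a_j|\le1$, let*
$$I=\mathbb E_{\mathcal D_B}\prod_ja_j(H_j)\,\psi(v_j(w_j)).$$
*Then $|I|\le\prod_j|\mathbb E_{H\supset B}\,a_j(H)|+o(1)$. If some $w_j$ is not a multiple of $w_x$, then $I=o(1)$.*

**Proof** Suppose that $\sum_jc_jw_j\ne0$ for some $c\in C$. This map is nonzero on $H_\cap$ with probability $1-o(1)$. When it is, the invariance in Lemma 13(a) makes the conditional expectation zero.

Otherwise $\sum_jv_j(w_j)=\sum_j\nu_j(w_j)$. Condition on the noise, and apply Lemma 13(b) and (4). ■

We now reduce arbitrary functions to those in Lemma 14. For $f:V\to[-1,1]$, take the Fourier expansion
$$f(H,v)=\sum_{\sigma\in\mathcal T|_H}\hat f(H,\sigma)\,\psi(v(\sigma)).$$
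Given $B$, norms and inner products refer to a uniform $(H,v)$ with $H\supset B$. For $\beta\in\mathcal T|_B$, put
$$f^\beta(H,v)=\sum_{\sigma|_B=\beta}\hat f(H,\sigma)\,\psi(v(\sigma))=\mathbb E_{g\in\mathcal G_B}\,f(H,v+g)\,\psi(g(\beta)).$$
These components are orthogonal and sum to $f$. The second expression shows that each is bounded by $1$.

The next proof follows the conditioning argument for direct product tests of Impagliazzo, Kabanets and Wigderson [21].

**Lemma 15** *For $0<\zeta<\alpha$ and a given value of $\dim B_0$, there is a $b$ such that the following holds for large $\tau$ and every $f:V\to[-1,1]$. For all but a $\zeta$ fraction of the $b$-dimensional $B\supset B_0$, every $\beta$ with $\|f^\beta\|^2\ge\alpha$ has a $w\in\mathcal T$ satisfying*
$$\mathbb E_{H\supset B}\sum_{\sigma|_B=\beta,\ \sigma\ne w|_H}\hat f(H,\sigma)^2\le\zeta.$$
*This $w$ can be computed from $f,B,\beta$ in time $2^{O(l^2)}$.*

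**Proof** For a point $p\notin B$ and a possible value $y$ at $p$, let
$$\mu_p(\beta,y)=\mathbb E_{H\supset B+\langle p\rangle}\sum_{\sigma|_B=\beta,\ \sigma(p)=y}\hat f(H,\sigma)^2.$$
Define
$$\mathrm{dis}(B)=\mathbb E_{p\notin B}\sum_\beta\sum_{y\ne y'}\mu_p(\beta,y)\,\mu_p(\beta,y').$$

Given $B'=B+\langle p\rangle$, the subspace $B$ is a uniform hyperplane of $B'$ containing $B_0$. Two distinct polynomial maps of degree at most $D$ on $B'$ agree on at most $D$ hyperplanes. Since $\sum_\sigma\hat f(H,\sigma)^2\le1$, we get $\mathbb E_B\,\mathrm{dis}(B)\le Dq^{\dim B_0-b}$. So for any $\epsilon>0$ we can choose $b$ such that $\mathrm{dis}(B)\le(\alpha\epsilon)^2$ for all but a $\zeta$ fraction of the $B$.

Fix such a $B$, and a $\beta$ with $\|f^\beta\|^2\ge\alpha$. Let $g(p)$ maximize $\mu_p(\beta,\cdot)$ for $p\notin B$, and let $g=\beta$ on $B$. Draw $(H,\sigma)$, with $H\supset B$ and $\sigma|_B=\beta$, with probability proportional to $\hat f(H,\sigma)^2$.

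Nonnegative numbers satisfy $(\sum_y\mu_y-\max_y\mu_y)^2\le\sum_{y\ne y'}\mu_y\mu_{y'}$. Hence, for $p$ uniform in $H$,
$$\Pr[\sigma(p)\ne g(p)]\le\sqrt{\mathrm{dis}(B)}/\alpha\le\epsilon.$$
For $p,p'$ uniform in $H$, it follows that $g=\sigma$ on the line $\{p+\lambda p'\}$ except with probability $q\epsilon$.

The distribution of $H$ has density at most $1/\alpha$. By Fact 6, applied to $B+\langle p,p'\rangle\subset H$, the pair $(p,p')$ is within $o(1)$ of uniform on $(\mathbb F^m)^2$. Fact 7 now gives a $w\in\mathcal T$ within $4q\epsilon+o(1)$ of $g$.

Thus $\Pr[\sigma(p)\ne w(p)]\le5q\epsilon+o(1)$. Distinct polynomial maps of degree at most $D$ differ on at least half of $H$, so $\Pr[\sigma\ne w|_H]\le10q\epsilon+o(1)$. This is at most $\zeta$ for small $\epsilon$.

Finally, $g$ can be tabulated within the stated time. For small $\epsilon$, we recover $w(p)$ by interpolating $g$ from $D+1$ other points on each parametrized line through $p$ and taking the majority. ■

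The last lemma adapts Furstenberg's induction showing that weak mixing implies weak mixing of all orders [22].

**Lemma 16** *For $I\subseteq[k]$ and $f_j:V\to[-1,1]$,*
$$\mathbb E_{\mathcal D_{B_0}}\prod_{j\in I}f_j(e_j)=\mathbb E_{\mathcal D_{B_0}}\prod_{j\in I}\bar f_j(\mathrm{val}(e_j))+o(1),$$
*where $\bar f(\lambda)$ is the mean of $f$ over the $(H,v)$ with $H\supset B_0$ and value $\lambda$.*

**Proof** We use induction on $|I|$, for all fixed dimensions of $B_0$ at once. The case $|I|=1$ follows from Lemma 13. For $|I|\ge2$, telescoping reduces the claim to showing that the left side is $o(1)$ when $\bar f_{j_0}=0$ for some $j_0\in I$. By Lemma 13(c), we may work under $\mathcal D_B$ and average over $B\supset B_0$ of a dimension $b$ to be chosen.

*Small components do not matter.* Suppose that position $j$ holds
$$F_j=\sum_{\beta:\ \|f^\beta\|^2<\alpha}f^\beta$$
for some $|f|\le1$, and that the other positions hold functions $|F_i|\le1$. Note that $|F_j|\le1+1/\alpha$ and $\|F_j\|\le1$. We claim that
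$$\Big|\mathbb E_{\mathcal D_B}\prod_{i\in I}F_i(e_i)\Big|\le(q\alpha)^{1/4}+o(1).\tag{5}$$

Choose $j'\in I\setminus\{j\}$, and $c\in C$ with $c_j=1$ and $c_{j'}=0$. The shifts by $(c_ig)_i$, for $g\in\mathcal G_B$, preserve $\mathcal D_B$ and fix the factor at $j'$. Average over these shifts and apply Cauchy–Schwarz. The square of the left side of (5) is then at most
$$\mathbb E_g\,\mathbb E_{\mathcal D_B}\prod_{i\in I\setminus\{j'\}}F_i(H_i,v_i)\,F_i(H_i,v_i+c_ig).$$

Let $\Phi_g(H,v)=F_j(H,v)F_j(H,v+g)$. By the induction hypothesis for $B$, the last expression is at most $\mathbb E_g\mathbb E_{\lambda\in\mathbb F}|\bar\Phi_g(\lambda)|+o(1)$, with the bar taken relative to $B$. Put $\Psi_\lambda=F_j\cdot\psi(\lambda\,\mathrm{val})$. Parseval's identity, first on $\mathbb F$ and then on $\mathcal G_B$, gives
$$\mathbb E_g\mathbb E_\lambda\,\bar\Phi_g(\lambda)^2=\sum_\lambda\ \sum_{\beta:\ \|f^\beta\|^2<\alpha}\langle f^\beta,\Psi_\lambda\rangle^2\le\alpha\sum_\lambda\|\Psi_\lambda\|^2\le q\alpha.$$
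This proves (5).

*Keeping the large components.* Fix $\epsilon>0$. Replace the $f_j$, one at a time, by the sum of their components of squared norm at least $\alpha_j$. There are at most $1/\alpha_j$ such components.

Before each replacement, expand the earlier sums, so that (5) applies to each term. Choose $\alpha_j$ so small, given the earlier thresholds, that this replacement costs at most $\epsilon/k+o(1)$ in total. Up to error $\epsilon+o(1)$, we are left with at most $\prod_j\alpha_j^{-1}$ terms of the form
$$\mathbb E_{\mathcal D_B}\prod_{j\in I}f_j^{\beta_j}(e_j).$$
The thresholds do not depend on $b$.

*Evaluating the remaining terms.* Choose $\zeta$ much smaller than all the thresholds, and take $b$ from Lemma 15 with $\alpha=\min_j\alpha_j$. For all but a $k\zeta$ fraction of the $B$, each remaining component $f_j^{\beta_j}$ is within $\sqrt\zeta$ in norm of
$$\hat f_j(H,w_j|_H)\,\psi(v(w_j))$$
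for some $w_j\in\mathcal T$. Here $w_j|_B=\beta_j$ because $\zeta<\alpha_j$. All these functions are bounded by $1$, and each $e_j$ is nearly uniform. For small $\zeta$, making these substitutions and discarding the exceptional $B$ costs at most $\epsilon+o(1)$.

By Lemma 14, a resulting term is $o(1)$ unless $w_{j_0}=\lambda w_x$ for some $\lambda$. In that case its absolute value is at most
$$\big|\mathbb E_{H\supset B}\,\hat f_{j_0}(H,\lambda w_x|_H)\big|+o(1).$$
The function being averaged has mean zero over $H\supset B_0$, because $\bar f_{j_0}=0$. By Fact 6, this bound is $o(1)$ on average over $B$, for each of the $q$ values of $\lambda$.

The original expectation is therefore at most $2\epsilon+o(1)$ in absolute value, and $\epsilon$ was arbitrary. ■

**Proof of Theorem 8** Items 1 and 2 were proved above. For item 3, apply Lemma 16 with $B_0=0$ to the functions $f_j\cdot\mathbf 1_{\mathrm{val}=y_j}$, and take $\tau$ large.

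For item 4, put $\alpha=1/(8q^2)$. Since $e_1$ is nearly uniform in $V$, the hypothesis gives $\mathbb E_H\hat f(H,\lambda w_x|_H)^2\ge2\alpha$. So for at least an $\alpha$ fraction of the $B$, this mean restricted to $H\supset B$ is at least $\alpha$.

One of these $B$ satisfies Lemma 15 with $\zeta=\alpha/2$. For $\beta=\lambda w_x|_B$, the resulting $w$ agrees with $\lambda w_x$ on at least an $\alpha/2$ fraction of the $H\supset B$. For large $\tau$ this forces $w=\lambda w_x$. Dividing by the constant component $w_0=\lambda$ gives $w_x$, from which we read off $x$. We try all $B$ and $\beta$, and test each candidate against the system. ■
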